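# One ball is enough: a short proof that regularized adversarial games have only trivial pure equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

*Why can a classifier and a penalized attack not be optimal against each other?* The main theorem of Pinot, Ettedgui, Rizk, Chevaleyre and Atif (2020) states that the adversarial examples game has no pure Nash equilibrium under a mass or a norm penalty. Their proof first characterizes the best responses of both players. We replace it with three explicit deviations involving one small ball, using no lemma and treating both penalties at once. The published statement needs a correction: a trivial equilibrium exists when a classifier that is optimal on clean data cannot be attacked at all. On a connected input space, this means that a constant classifier is optimal, and the short proof covers every other case. A separate argument shows that all pure equilibria are trivial on arbitrary Borel input spaces. We also reprove the companion theorem on mixtures for the mass penalty.

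## 1. Introduction

Small, deliberate changes to an input can alter the prediction of an accurate classifier (Biggio et al., 2013; Szegedy et al., 2014). Pinot et al. (2020) model this threat as a zero-sum game in which a Defender picks a classifier and an Adversary pays to move examples. They argue for randomized defenses in two stages. Their main theorem rules out pure equilibria, and their second theorem improves a deterministic classifier by mixing it with another. This note asks how much work these conclusions require.

**Q1:** Can pure equilibria be ruled out without computing best responses?

**A1:** Yes. It is enough to examine one ball next to the decision boundary and one point on or beyond that boundary. Section 3 defines the game and exhibits the trivial equilibria that any correct statement must allow. Section 4 shows that there are no others. The complete short proof is Section A of the supplementary material, and it depends on none of the later results.

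**Q2:** Does the advantage of mixtures also have a short proof?

**A2:** Yes. In Section 5 we obtain it from a pointwise comparison of gains. The result holds for the original range of weights and for every best response of the Defender.

## 2. Related Work

**The original proof.** The closest work is Pinot et al. (2020), and we know of no other proof of their theorem. They describe the optimal attacks in two lemmas, one for each penalty, by exchanging a supremum over maps with an integral. For the norm penalty this involves projecting onto a possibly non-convex set. A third lemma describes the Defender's best responses by relabeling an arbitrary set, an operation that can leave the hypothesis class. The underlying mechanism is theirs: an optimal attack leaves no correctly classified examples near the boundary, so the Defender wants to change its predictions there. Our contribution is a local argument that makes all three lemmas unnecessary.

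**Game theory.** Dritsoula et al. (2017) study a finite classification game and remark that a deterministic choice usually invites a profitable deviation. Without a penalty, Meunier et al. (2021) prove that there is no duality gap when both players randomize. Pydi and Jog (2022) give conditions under which pure equilibria exist against an unpenalized Adversary who perturbs distributions. Our argument needs every move to have a positive cost, so it does not conflict with these results.

**Randomization.** For the unpenalized risk, Gnecco Heredia et al. (2023) determine when mixtures improve on a base class. They also show that every randomized binary classifier is matched by some deterministic one. Theorem 2 below compares a mixture only with the classifier from which it is built.

## 3. The game-theoretic setting

### 3.1 Problem statement

**Classification task.** Let $\mathcal X\subset\mathbb R^d$ be a Borel set, and let $(X,Y)$ be a random example in $\mathcal X\times\{-1,1\}$. As in Pinot et al. (2020), its law has full support: $\mathbb P(X\in U,\,Y=y)>0$ for each label $y$ and each nonempty relatively open $U\subset\mathcal X$. The Defender chooses a classifier in
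$$\mathcal H=\{\operatorname{sgn} g \mid g:\mathcal X\to\mathbb R\text{ continuous}\}.$$
Here $\operatorname{sgn}0=0$, an output that is wrong for both labels. The *natural risk* of $h$ is $\mathbb P(h(X)\ne Y)$.

**Attacks and penalties.** Fix a norm and $\epsilon,\lambda\in(0,1)$. An *attack* is a pair $\phi=(\phi_{-1},\phi_1)$ of Borel maps $\mathcal X\to\mathcal X$ with $\|\phi_y(x)-x\|\le\epsilon$. Requiring this bound only almost surely would change nothing. We write $Z=\phi_Y(X)$, and say that the example *starts* at $X$ and *ends* at $Z$.

A move costs $c(x,z)=\lambda\mathbf 1\{x\ne z\}$ under the *mass penalty*, and $c(x,z)=\lambda\|x-z\|$ under the *norm penalty*. In both cases,
$$c(x,x)=0,\qquad 0<c(x,z)<1\quad\text{whenever } 0<\|x-z\|\le\epsilon. \tag{1}$$

**The game.** The Adversary maximizes, and the Defender minimizes,
$$\mathcal R(h,\phi)=\mathbb E\big[\mathbf 1\{h(Z)\ne Y\}-c(X,Z)\big].$$
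We call the quantity in brackets the *gain* on the example.

**Definition 1 (Pure Nash equilibrium).** Let $\mathrm{BR}(h)$ be the set of attacks maximizing $\mathcal R(h,\cdot)$, and $\mathrm{BR}(\phi)$ the set of classifiers minimizing $\mathcal R(\cdot,\phi)$. A pair $(h,\phi)$ is a *pure Nash equilibrium* if $\phi\in\mathrm{BR}(h)$ and $h\in\mathrm{BR}(\phi)$. It is *trivial* if $Z=X$ almost surely.

### 3.2 Trivial equilibria

Call $h$ *unattackable* if no attack turns a correct prediction of $h$ into an error with positive probability. By (1), this holds exactly when the identity attack is a best response to $h$. Hence a trivial equilibrium exists if and only if some minimizer of the natural risk in $\mathcal H$ is unattackable. This can happen with full support, as two examples show.

- **A constant classifier is optimal.** Take $\mathcal X=\mathbb R$ and $\mathbb P(Y=1)=3/4$. Let $X$ be centered Gaussian, with variance $4$ given $Y=1$ and variance $1$ given $Y=-1$. Since $\frac38e^{-x^2/8}>\frac14e^{-x^2/2}$ for all $x$, the classifier $h\equiv1$ is Bayes optimal. Like every constant classifier, it is unattackable.
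- **The input space has a wide gap.** Let $X$ be uniform on $\mathcal X=[0,1]\cup[3,4]$, with $\mathbb P(Y=1\mid X)$ equal to $1/3$ on the first interval and $2/3$ on the second. Then $\operatorname{sgn}(x-2)$ is Bayes optimal and unattackable.

Theorem 1 of Pinot et al. (2020) is stated without exceptions, so it is false as written. Its proof tacitly assumes that the strip of attackable points has positive mass. We establish its conclusion in every instance where that conclusion is true.

## 4. Deterministic regime

**The idea.** Take a small ball on which $h$ predicts $1$, within reach of a point where it does not. Negative examples in the ball are already misclassified, so the Adversary leaves them there. The Defender would then flip the ball, unless some positive examples also end in it. But the Adversary has a better option for every positive example that ends in the ball.

**Theorem 1 (Non-existence of a pure Nash equilibrium).** *Consider either penalty. A classifier that takes different values at two points at distance less than $\epsilon$ belongs to no pure Nash equilibrium. In particular, if $\mathcal X$ is connected, the game has no pure Nash equilibrium unless a constant classifier minimizes the natural risk.*

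By Section 3.2, the exception is necessary. The connected case includes the normed vector spaces in which the original proofs are set, as well as the cube of images $[0,1]^d$.

**Consequence 1.** (*Retraining has no fixed point*) Let $h$ be a non-constant classifier on a connected space. Against any optimal attack on $h$, some other classifier does strictly better than $h$.

**Consequence 2.** (*The form of the penalty is irrelevant*) The proof uses only (1), continuity and full support. It therefore applies to every Borel cost satisfying (1). This includes the $\ell_\infty$ norm penalty, which does not come from an inner product.

**Disconnected spaces.** On any $\mathcal X$, Theorem 1 shows that moves shorter than $\epsilon$ are useless at an equilibrium. The only remaining possibility is a jump of length exactly $\epsilon$ between different components. The next result excludes this borderline case too.

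**Proposition 1.** *For either penalty and every Borel set $\mathcal X$, all pure Nash equilibria are trivial. This holds even without full support.*

## 5. Randomized regime

Let $m$ be the mixture that uses $h_1$ with probability $\alpha$ and $h_2$ otherwise. The Adversary does not see the draw, so an attack $\psi$ earns
$$\mathcal R(m,\psi)=\alpha\,\mathcal R(h_1,\psi)+(1-\alpha)\,\mathcal R(h_2,\psi).$$
If $(h_1,\phi)$ is an equilibrium, then $\mathcal R(m,\phi)\ge\mathcal R(h_1,\phi)$. The examples of Section 3.2 must therefore be excluded from the second theorem of Pinot et al. (2020) as well.

**Theorem 2 (Mixing improves the worst case).** *Consider the mass penalty. Let $h_1\in\mathcal H$, $\phi\in\mathrm{BR}(h_1)$, $h_2\in\mathrm{BR}(\phi)$ and $\max(\lambda,1-\lambda)<\alpha<1$. If $h_1$ takes different values at two points at distance less than $\epsilon$, then*
$$\sup_\psi\mathcal R(m,\psi)<\mathcal R(h_1,\phi).$$
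*If $\mathcal X$ is connected, this inequality holds unless $h_1$ is a constant minimizer of the natural risk.*

**Remark.** The two conditions on $\alpha$ play the same roles as in the original proof. That proof analyzes one particular $h_2$, obtained by relabeling a strip. Ours treats every $h_2\in\mathrm{BR}(\phi)$, as the statement requires.

## 6. Discussion & Conclusion

Why can a classifier and a penalized attack not be optimal against each other? Every move costs something, but less than an error is worth. Near a decision boundary, this is already enough to give one of the players a profitable deviation.

**Scope.** Pinot et al. (2020) also infer a strict duality gap from their main theorem. The absence of a saddle point does not by itself imply such a gap, because the optima need not be attained, and we make no claim about it. Nor do we treat the norm-penalty variant of Theorem 2 given in their supplement.

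---

# Supplementary Material

## A. Proof of the main theorem

**Theorem 1.** *Consider either penalty. A classifier that takes different values at two points at distance less than $\epsilon$ belongs to no pure Nash equilibrium. In particular, if $\mathcal X$ is connected, the game has no pure Nash equilibrium unless a constant classifier minimizes the natural risk.*

*Proof.* Suppose that $(h,\phi)$ is an equilibrium, with $h=\operatorname{sgn}g$, $h(a)\ne h(b)$ and $\|a-b\|<\epsilon$. Exchanging the two points or the two labels if necessary, assume $h(a)=1\ne h(b)$. Choose $r>0$ so small that $h=1$ on
$$B=\{x\in\mathcal X:\|x-a\|\le r\}$$
and every point of $B$ is within $\epsilon$ of $b$. Put $B^\circ=\{x\in\mathcal X:\|x-a\|<r\}$.

**Step 1: negative examples stay in the ball.** On an example with label $-1$ that starts in $B$, the gain is $1$ if it stays and less than $1$ if it moves. Since $\phi$ is optimal, almost all such examples stay. Full support then gives $\mathbb P(Z\in B^\circ,\,Y=-1)>0$.

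**Step 2: some positive examples end in the ball.** The classifier
$$h'(x)=\operatorname{sgn}\big((\|x-a\|-r)\,g(x)\big)$$
belongs to $\mathcal H$. It equals $-1$ on $B^\circ$, $0$ on $B\setminus B^\circ$, and $h$ elsewhere. Since $h$ is optimal,
$$0\le\mathcal R(h',\phi)-\mathcal R(h,\phi)=\mathbb P(Z\in B,\,Y=1)-\mathbb P(Z\in B^\circ,\,Y=-1).$$
Hence $\mathbb P(Z\in B,\,Y=1)>0$.

**Step 3: the Adversary can do better on all of them.** These examples are classified correctly. Redefine $\phi_1$ at each $x\in\phi_1^{-1}(B)$ as follows.

- If $x\in B$, send it to $b$. The gain rises from at most $0$ to $1-c(x,b)>0$.
- If $x\notin B$, leave it in place. The gain rises from $-c(x,\phi_1(x))<0$ to at least $0$.

The result is an attack, and by Step 2 it has a strictly larger payoff. This contradicts $\phi\in\mathrm{BR}(h)$.

Finally, let $\mathcal X$ be connected and let $(h,\phi)$ be an equilibrium. We have shown that $h$ is locally constant, so it is constant. Moving an example then only incurs a cost, so $Z=X$ almost surely. Thus $h\in\mathrm{BR}(\phi)$ minimizes the natural risk. ∎

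## B. Proofs of the additional results

**Standard facts.** This section uses three textbook facts (Aliprantis and Border, 2006).

- Under a finite Borel measure on $\mathbb R^d$, each Borel set can be approximated in measure by compact subsets and by open supersets.
- In a metric space, if $F\subset U$ with $F$ closed and $U$ open, some continuous function equals $1$ on $F$ and $0$ outside $U$.
- For nonempty compact $C\subset\mathbb R^d$, there is a Borel map $\pi_C:\mathbb R^d\to C$ with $\|x-\pi_C(x)\|=\operatorname{dist}(x,C)$. This is a case of the measurable maximum theorem.

**Preliminary remarks.** Let $\phi\in\mathrm{BR}(h)$ and let $\psi$ be any attack. The gain of $\phi$ is almost surely at least that of $\psi$, since otherwise we could improve $\phi$ by following $\psi$ wherever it does better. Apply this first to the identity and then to a general $\psi$. By (1), almost surely,
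$$Z\ne X\ \Longrightarrow\ h(X)=Y\ne h(Z), \tag{2}$$
$$h(Z)=Y\ \Longrightarrow\ h(\psi_Y(X))=Y. \tag{3}$$

**Lemma 1.** *If $\phi\in\mathrm{BR}(h)$, there is a Borel set $S\subset\mathcal X$ such that, almost surely,*
$$Z\ne X\ \Longrightarrow\ Z\in S\ \Longrightarrow\ h(Z)\ne Y.$$

*Proof.* For a label $y$ and a nonempty compact set $C\subset\{h=y\}$, put
$$S_{y,C}=\{x\in\mathcal X: h(x)\ne y,\ \operatorname{dist}(x,C)\le\epsilon\}.$$
Let $\psi$ apply $\pi_C$ on $S_{y,C}$ and fix all other points, for both labels. On the event $\{Z\in S_{y,C},\ h(Z)=Y\}$ we have $Y\ne y$, and $Z=X$ almost surely by (2). There $h(\psi_Y(X))=y\ne Y$, so the event is null by (3).

For each $y$, choose countably many such sets $C$ covering $\{h=y\}$ up to a null set for the law of $X$. Let $S$ be the union of the corresponding sets $S_{y,C}$. The second implication follows from the previous paragraph. For the first, (2) shows that a moved example almost surely starts in a chosen $C\subset\{h=Y\}$ and satisfies $h(Z)\ne Y$. It therefore ends in $S_{Y,C}$. ∎

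**Lemma 2.** *If $h^*\in\mathrm{BR}(\phi)$, then for every $h\in\mathcal H$ and every Borel set $T\subset\mathcal X$,*
$$\mathbb P(h^*(Z)\ne Y,\ Z\in T)\le\mathbb P(h(Z)\ne Y,\ Z\in T).$$

*Proof.* Write $h=\operatorname{sgn}g$ and $h^*=\operatorname{sgn}g^*$. Given $\eta>0$, choose $F\subset T\subset U$ with $F$ compact, $U$ open and $\mathbb P(Z\in U\setminus F)<\eta$. Let $\chi$ be continuous, equal to $1$ on $F$ and to $0$ outside $U$. The classifier $\operatorname{sgn}(\chi g+(1-\chi)g^*)\in\mathcal H$ equals $h$ on $F$ and $h^*$ outside $U$. It does no better than $h^*$, so the claimed inequality holds up to an additive $\eta$. Let $\eta\to0$. ∎

**Proof of Proposition 1.** Let $(h,\phi)$ be an equilibrium and take $S$ from Lemma 1. Using Lemma 2 to compare $h$ on $S$ with the constants $\pm1$, we get
$$\mathbb P(Z\in S)=\mathbb P(h(Z)\ne Y,\ Z\in S)\le\min_{y=\pm1}\mathbb P(Y\ne y,\ Z\in S)\le\tfrac12\,\mathbb P(Z\in S).$$
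Thus $\mathbb P(Z\in S)=0$, and $Z=X$ almost surely. Neither lemma used full support. ∎

**Proof of Theorem 2.** Put $e_i=\mathbf 1\{h_i(X)\ne Y\}$ and fix an attack $\psi$. Let $v$ be the gain of $\phi$ against $h_1$. Let $w$ be the gain of $\psi$ against $m$, averaged over the draw of the classifier. We claim that, almost surely,
$$v-w\ge(1-\alpha)(e_1-e_2)\,\mathbf 1\{Z=X\}. \tag{4}$$

- Suppose $Z\ne X$. By (2), $e_1=0$ and $v=1-\lambda$. If $\psi$ moves the example, then $w\le1-\lambda$. Otherwise $w\le1-\alpha<1-\lambda$.
- Suppose $Z=X$, so that $v=e_1$. If $\psi$ does not move the example, then $w=\alpha e_1+(1-\alpha)e_2$. Otherwise (3) gives $w\le\alpha e_1+(1-\alpha)-\lambda\le\alpha e_1$.

This proves (4). Taking expectations,
$$\mathcal R(h_1,\phi)-\mathcal R(m,\psi)\ge(1-\alpha)\Delta,\qquad\text{where }\Delta=\mathbb E\big[(e_1-e_2)\mathbf 1\{Z=X\}\big].$$
Since $\Delta$ does not depend on $\psi$, it remains to show that $\Delta>0$.

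Suppose that $h_1$ takes different values at two points at distance less than $\epsilon$. Choose $b$ and $B$ for $h_1$ as in Section A. Apply (2) and (3) with the attack that sends $B$ to $b$ and fixes all other points. They show that almost no positive example ends in $B$. We may therefore enlarge the set $S$ given by Lemma 1 for $(h_1,\phi)$ so that it contains $B$. Now split $\Delta$ into two parts.

- On $\{Z\notin S\}$ we have $Z=X$ almost surely. This part is nonnegative by Lemma 2, applied with $h^*=h_2$, $h=h_1$ and $T=\mathcal X\setminus S$.
- On $\{Z=X\in S\}$ we have $e_1=1$ almost surely, so the integrand is nonnegative. Lemma 2, applied on $B$ with the constant $-1$, shows that $h_2$ almost never errs on $\{Z\in B\}$. Together with (2), this makes the integrand equal to $1$ almost everywhere on $\{X\in B,\ Y=-1\}$. That event has positive probability, so this part is positive.

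Hence $\Delta>0$. On a connected space, the only remaining case is a constant $h_1$. Then $Z=X$ almost surely, $h_2$ minimizes the natural risk, and $\Delta$ is the excess natural risk of $h_1$. It is positive unless $h_1$ is also a minimizer. ∎
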